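# Online Prediction by Batch Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kakade and Kalai showed that an efficient proper agnostic learner yields an efficient transductive online learner. They left open the cases of improper and of realizable batch learners. We determine how the number of rounds needed to reach average regret ε depends on the noise guarantee of the batch learner. There are three regimes.

An improper learner with error opt + ε from $d/\varepsilon^a$ examples is worth $\Theta(d/\varepsilon^{a+1})$ rounds. A learner with error K·opt + ε, for any constant K > 1, is worth $d^{\Theta(\log(1/\varepsilon))}$ rounds on realizable sequences. In both cases the algorithm is efficient, and the lower bound holds for all black-box reductions that make up to $\exp(d^{1/4})$ calls. Finally, if one-way functions exist, then even a polynomial-time consistency algorithm does not allow efficient prediction much better than a coin toss. For efficiently samplable instances, this assumption is necessary.

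## 1 Introduction

A batch learner sees independent examples, while an online learner must predict an arbitrary sequence. The *transductive* online model [BKM97] lies between the two. The points $x_1,\dots,x_T$ are arbitrary but announced in advance, and the labels are revealed one at a time. With unlimited computation, this model has the same learnable classes as the batch model.

Kakade and Kalai [KK05] asked whether the equivalence survives for efficient algorithms. They proved that it does if one can efficiently minimize the empirical error over the class (ERM). They left three questions: whether the optimal rate is attainable, whether the batch learner may be improper, and whether the equivalence holds in the realizable case. Cesa-Bianchi and Shamir [CS13] answered the first: with ERM, average regret ε is reached in $O(\mathrm{VC}/\varepsilon^2)$ rounds.

The other two questions are the extreme cases of a quantitative one: *how much online prediction does a given amount of noise tolerance buy?* Call a possibly improper batch learner a $(K,d,a)$-learner if it reaches expected error $K\cdot\mathrm{opt}+\varepsilon$ from $d/\varepsilon^a$ examples.

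**Theorem 1 (Noise Tolerance Determines the Horizon, Informal).** *Fix $a\ge2$ and $K\ge1$. Let $d$ be large, and let $\varepsilon\ge1/d$ be at most a small constant.*

1. *If $K=1$, a $(K,d,a)$-learner gives average regret ε after $O(d/\varepsilon^{a+1})$ rounds. Black-box reductions need $\Omega(d/\varepsilon^{a+1})$ rounds.*
2. *If $K>1$, it gives mistake rate ε on realizable sequences after $d^{O(\log(1/\varepsilon))}$ rounds. Black-box reductions need $d^{\Omega(\log(1/\varepsilon))}$ rounds.*
3. *Suppose one-way functions exist, and fix $b\ge1$. Some class of $2^{\mathrm{poly}(n)}$ concepts on $\{0,1\}^n$ has a polynomial-time consistency algorithm, yet forces mistake rate $1/2-n^{-b}$ on every efficient learner at every polynomial horizon. Conversely, samplable instances that are this hard imply one-way functions.*

Sections 3, 4 and 5 prove the three parts.

### 1.1 Comparison with [KK05], [CS13] and [Blu94]

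The algorithms of [KK05] and [CS13] use exact ERM. The latter relies on the fact that changing one label changes the optimal number of errors by at most one. An improper learner has no such stability. Part 1 shows that stability is unnecessary for learning, but that the rate of [CS13] is lost: a batch learner with the usual $1/\sqrt m$ rate gives regret of order $T^{2/3}$.

Blum [Blu94] separated PAC learning from mistake-bound learning using one-way functions. His points contain keys that reveal the labels of other points. A transductive learner can read these keys in advance, so that separation does not apply here. Part 3 borrows his use of a pseudorandom tree, but transmits the keys through the labels.

### 1.2 Discussion

**Oracle Complexity.** Attias, Hanneke and Ramaswami [AHR25] show that $O(T^{\mathrm{VC}+1})$ consistency queries suffice for transductive online learning. If one-way functions exist, part 3 rules out running time $\mathrm{poly}(T,\mathrm{VC})$ with that oracle, even for mistake rate 0.49. Wu [Wu26] proves lower bounds for polynomially many ERM queries, a setting in which sublinear mistake bounds remain attainable.

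**Why Boosting Is Expensive.** Exploiting a batch learner online requires simulating the future. Boosting by relabeling leaves the future points unchanged, but needs $K=1$. Boosting by reweighting needs the weights of future points, which depend on predictions not yet made. Part 2 shows that each round of reweighting costs one time scale.

**Scope.** The lower bounds in parts 1 and 2 are unconditional, but concern black-box reductions. The one in part 1 uses non-realizable sequences. Part 3 concerns an explicit class and arbitrary efficient algorithms.

### 1.3 Proof Overview

Both algorithms use the batch learner to distinguish true labels from random ones, and then interpolate between the two. This is the hybrid argument by which Kothari and Livni [KL18] turn a refuter into a weak learner. Run in time order, it is a form of random playout [Cov65, CS13].

For $K=1$ we combine it with relabeling, as in agnostic boosting [KK09, Fel10]. For $K>1$ we use counters in the style of calibrated forecasting [FV98] to gain a constant advantage while predicting a whole block ahead. The weights of AdaBoost [FS97] are then known throughout that block, so we can repeat inside it.

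The lower bounds use learners that reveal the target only when shown evidence that an online algorithm cannot yet have. In part 1, the learner otherwise memorizes its sample. In parts 2 and 3, enough positive examples from an interval reveal all labels *before* that interval.

### 1.4 Preliminaries

Labels are $\pm1$. For a distribution $P$ on labeled examples, $\mathrm{err}_P(h)=\Pr[h(x)\ne y]$ and $\mathrm{opt}_P=\inf_{c\in\mathcal C}\mathrm{err}_P(c)$. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The total mass of a measure $\mu$ is $|\mu|$. Implicit constants may depend on $a$ and $K$.

**Definition 2 (Transductive Online Learning).** The learner receives $x_1,\dots,x_T$. In round $t$ it predicts $y_t$ and then sees it. The labels are fixed in advance. Its *regret* is its expected number of mistakes minus that of the best $c\in\mathcal C$. The sequence is *realizable* if some $c\in\mathcal C$ makes no mistakes.

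## 2 Batch Learners and Reductions

**Definition 3 (Batch Learner).** A *$(K,d,a)$-learner* for $\mathcal C$, given $m$ independent examples from any $P$, outputs a hypothesis $h$ with
$$\mathbb E\,\mathrm{err}_P(h)\le K\,\mathrm{opt}_P+(d/m)^{1/a}.$$
A *consistency algorithm* returns a concept in $\mathcal C$ that agrees with a given sample, or correctly reports that none exists.

**Definition 4 (Reduction).** A *reduction* is an online learner that knows $K,d,a$ and accesses $\mathcal C$ only by calling a $(K,d,a)$-learner on samples of its choice. It is *efficient* if it runs in time $\mathrm{poly}(T,d)$, counting calls and hypothesis evaluations as single steps.

**Remark.** Our lower bounds restrict only the number of calls. When $\log|\mathcal C|$ is polynomial, a polynomial-time consistency algorithm is an efficient proper PAC learner, by Occam's razor.

## 3 Agnostic Learning vs Online Prediction

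We start with the algorithm.

**Lemma 5 (Prediction from an Agnostic Learner).** *There is an efficient reduction to $(1,d,a)$-learners with regret at most $3d^{1/(a+1)}T^{a/(a+1)}+2$.*

*Proof.* Identify each concept with its vector of values on $x_1,\dots,x_T$. Given $z\in\{\pm1\}^T$, draw $m$ of the pairs $(x_t,z_t)$ uniformly with replacement, and run the batch learner to obtain $h$. Let $\Phi(z)=\mathbb E\sum_t z_th(x_t)$.

Extend $\Phi$ multilinearly, so that $\Phi(r)$ is its average over independent signs with means $r_t$. With $\delta=(d/m)^{1/a}$, we have
$$\Phi(r)\ge\langle c,r\rangle-2T\delta\quad\text{for all }c\in\mathcal C,\qquad\Phi(0)\le m.\tag{3.1}$$
The first inequality is the learner's guarantee, averaged over $z$. The second holds because, for uniform $z$, the labels of undrawn indices are independent of $h$.

> **Algorithm 3.1 (round $t$).**
> 1. Let $g_t=\Phi(r_{<t},1,0,\dots,0)-\Phi(r_{<t},0,0,\dots,0)$. Using $O(T^4)$ calls, compute an estimate with $\mathbb E|\hat g_t-g_t|\le1/T$.
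> 2. Let $q_t$ be $\hat g_t$ clipped to $[-1,1]$. Predict a random sign with mean $q_t$.
> 3. Let $p_t=\mathrm{sign}(\hat g_t)$ if $|\hat g_t|>1$, and $p_t=0$ otherwise. After seeing $y_t$, set $r_t=(y_t-p_t)/2$.

In each of the three cases for $p_t$, we have $(\hat g_t-q_t)r_t\le0$ and $(c_t-q_t)p_t\le0$. By multilinearity, $\Phi(r)-\Phi(0)=\sum_tg_tr_t$. Hence (3.1) gives
$$\langle c,r\rangle-2T\delta-m\le\sum_tg_tr_t\le\langle q,r\rangle+\sum_t|\hat g_t-g_t|.$$
Since $y/2=r+p/2$, the regret against $c$ is
$$\tfrac12\mathbb E\langle c-q,y\rangle\le\mathbb E\langle c-q,r\rangle\le2T\delta+m+1.$$
Take $m=\lceil d^{1/(a+1)}T^{a/(a+1)}\rceil$. ∎

The term $m$ in (3.1) pays for the possibility that the learner memorizes. This cost cannot be avoided.

**Lemma 6 (The Extra Factor $1/\varepsilon$ Is Necessary).** *There is a constant $C=C(a)$ such that the following holds for all $d\ge C$ and all $T$. Put $k=d/C$ and $\gamma=\min\{1/2,(k/T)^{1/(a+1)}\}$. Every reduction to $(1,d,a)$-learners that makes at most $N$ calls has, on some instance, regret at least $(\gamma/2-Ne^{-k/8})T$.*

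We first measure how well memorization performs. For a distribution on $[T]\times\{\pm1\}$, let $p_x$ be the probability of $x$, and let $b_x=\Pr[(x,+1)]-\Pr[(x,-1)]$. Thus $\mathrm{err}(h)=(1-\langle b,h\rangle)/2$. The *majority table* $M$ of a sample gives each point its majority label, with ties broken at random. Put $\alpha_x=\mathrm{sign}(b_x)\,\mathbb EM(x)$.

**Lemma 7 (Memorization).** *For a sample of size $m$ and every $u\in[-1,1]^T$,*
$$\sum_x|b_x|\,(|u_x|-\alpha_x)_+\le O(1)\Big(\frac1m\sum_x|u_x|^{a+1}\Big)^{1/a}.$$

*Proof.* Fix $x$ with $b_x\ne0$. Write $\beta=|b_x|/p_x$, $w=mp_x$, $\alpha=\alpha_x$ and $v=|u_x|$.

The majority of $j\ge1$ independent signs of mean $\beta$ has mean $\Omega(\min\{1,\beta\sqrt j\})$. Indeed, for odd $j$ the derivative of this mean in $\beta$ is $j$ times the probability that $j-1$ signs tie. That is $\Omega(\sqrt j)$ when $\beta\le1/\sqrt j$. An even $j$ gives the same mean as $j-1$.

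By the Paley–Zygmund inequality, $x$ is sampled more than $w/2$ times with probability at least $\min\{1,w\}/8$. So, for an absolute constant $c_1>0$,
$$\alpha\ge c_1\min\{1,\ \beta\min\{w,\sqrt w\}\}.$$
The sum of the labels at $x$ has mean $\pm\beta w$ and variance at most $w$. Markov's inequality therefore also gives $1-\alpha\le2/(\beta\sqrt w)$.

Suppose $v>\alpha$. There are three cases.

- If $w\le1$, then $\beta\le\min\{1,v/(c_1w)\}\le(v/(c_1w))^{1/a}$.
- If $w>1$ and $v\le c_1$, then $\beta\le v/(c_1\sqrt w)$.
- If $w>1$ and $v>c_1$, then $\beta(v-\alpha)\le2/\sqrt w$.

Since $a\ge2$, each case gives $\beta(v-\alpha)=O(v^{1+1/a}w^{-1/a})$. The term for $x$ is thus $O\big(p_x^{1-1/a}(v^{a+1}/m)^{1/a}\big)$. Sum over $x$ using Hölder's inequality. ∎

*Proof of Lemma 6.* Let $x_t=t$, and let $y\in\{\pm1\}^T$ be uniform. Independently for each $t$, let $c_t=y_t$ with probability $(1+\gamma)/2$, and $c_t=-y_t$ otherwise. The class is $\{c\}$. Put
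$$Q=\{u\in[-1,1]^T:\|u-\gamma y\|_2\le2\sqrt k\}.$$

The batch learner splits its sample into two parts of size $m'=\lfloor m/2\rfloor$. Let $s$ be the empirical version of $b$ on the second part, with $s=0$ if that part is empty. The sample *fires* if $\langle s,c\rangle>\max_{u\in Q}\langle s,u\rangle$. If it fires, the learner outputs $c$. Otherwise it outputs the majority table of the first part.

*This is a $(1,d,a)$-learner.* The guarantee is trivial unless $m>d$. If the sample does not fire, some $u\in Q$ satisfies
$$\langle b,c-u\rangle\le\langle b-s,c-u\rangle\le Z,\qquad Z:=|\langle b-s,c-\gamma y\rangle|+2\sqrt k\,\|b-s\|_2.$$
Second moments give $\mathbb EZ\le(2+2\sqrt k)/\sqrt{m'}$. The two parts are independent, and the excess error is zero when the sample fires. So twice the expected excess error is at most
$$\max_{u\in Q}\sum_x|b_x|(|u_x|-\alpha_x)_++\mathbb EZ.$$
Every $u\in Q$ has $\sum_x|u_x|^{a+1}=O(\gamma^{a+1}T+\|u-\gamma y\|_2^2)=O(k)$. By Lemma 7, the excess error is $O((k/m)^{1/a})$. This is at most $(d/m)^{1/a}$ for large $C$.

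*Given $y$, any fixed sample fires with probability at most $e^{-k/8}$.* Suppose $s$ has at most $k$ nonzero entries. The vector equal to $\mathrm{sign}(s)$ on those entries and to $\gamma y$ elsewhere lies in $Q$, so the sample cannot fire.

Otherwise, choose $\theta>0$ so that the vector $z$ obtained by clipping $s/\theta$ to $[-1,1]^T$ has $\|z\|_2^2=k$. (This is the usual truncation for Rademacher sums [MS90].) Set
$$u_x=\begin{cases}\mathrm{sign}(s_x)&\text{if }|s_x|>\theta,\\ \gamma y_x+z_x/2&\text{otherwise.}\end{cases}$$
Then $|u_x|\le1$ and $|u_x-\gamma y_x|\le2|z_x|$, so $u\in Q$. Using $\gamma\le1/2$, in both cases
$$s_x(c_x-u_x)/\theta\le z_x(c_x-\gamma y_x)-z_x^2/2.$$
Firing therefore implies $\langle z,c-\gamma y\rangle>k/2$. By Hoeffding's inequality, this has probability at most $e^{-k/8}$.

*The reduction fails.* Run it with a learner that always returns the majority table. This learner is independent of $y$, so the reduction makes $T/2$ mistakes in expectation. Given $y$, its queries are independent of $c$. This run therefore differs from the real one with probability at most $Ne^{-k/8}$. The concept $c$ makes $(1-\gamma)T/2$ mistakes in expectation, so some pair $(y,c)$ gives the claimed regret. ∎

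Lemmas 5 and 6 prove part 1 of Theorem 1.

## 4 Approximate Agnostic Learning vs Online Prediction

**Lemma 8 (Prediction from an Approximate Learner).** *Fix $K\ge1$, and let $\varepsilon\le1/2$. There is an efficient reduction to $(K,d,a)$-learners that makes at most $\varepsilon T$ expected mistakes on realizable sequences whenever $T\ge(d/\varepsilon)^{C\log(1/\varepsilon)}$, where $C=C(K,a)$.*

We first obtain a constant advantage with predictions made ahead of time, and then boost across time scales. Put $\kappa=1/(2048K^2)$.

**Definition 9 (Block Game).** An interval $I$ of rounds is divided into consecutive blocks $I_1,\dots,I_B$. There are two nonnegative measures $\mu,\nu$ on $I\times\{\pm1\}$, with these properties:

- $\nu$ is known in advance, $\nu(t,+1)=\nu(t,-1)$ for all $t$, and $|\nu|\ge\theta$.
- $\mu$ is supported on the pairs $(t,c(x_t))$, for some $c\in\mathcal C$.
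- Each block has mass at most $1/B$ under $\mu+\nu$.

For $j=1,\dots,B$, the player chooses $f:I_j\times\{\pm1\}\to[-1,1]$ and then sees $\mu$ on $I_j$. The payoff is $\langle f,\mu-\nu\rangle$.

**Lemma 10 (A Constant Advantage, One Block Ahead).** *Suppose $B\ge C(d/\theta)^4$ for a large enough $C=C(K,a)$. With a $(K,d,a)$-learner, the player can obtain payoff at least $\kappa(|\mu|+|\nu|)$ with probability $1-\zeta$, in time $\mathrm{poly}(|I|,B,\log(1/\zeta))$.*

*Proof.* Let $m=\lceil8^ad\rceil+1$ and $M=\lceil8m/\theta\rceil$. For a measure $\lambda$ of mass at most 1, consider the following experiment. Make $M$ independent draws. Each equals $(t,y)$ with probability $\lambda(t,y)$, and is blank with probability $1-|\lambda|$. If fewer than $m$ draws are non-blank, output 0. Otherwise, train on the first $m-1$ resulting examples $(x_t,y)$. Output $+1$ if the hypothesis is correct on the $m$-th example, and $-1$ if it is not.

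Let $A(\lambda)$ be the expected output. By the symmetry of $\nu$, we have $A(\nu)=0$.

The partial derivative of $A$ at a pair $z$ is a sum over the $M$ draws. Each term is the expected output with that draw forced to be $z$, minus the expected output with it forced to be blank. So the derivative lies in $[-2M,2M]$ and can be estimated by sampling. Passing from $\lambda$ to $\lambda'$ changes the law of one draw by at most $2\|\lambda'-\lambda\|_1$ in $\ell_1$. Taylor's theorem therefore gives
$$A(\lambda')\le A(\lambda)+\langle\nabla A(\lambda),\lambda'-\lambda\rangle+2M^2\|\lambda'-\lambda\|_1^2.\tag{4.1}$$

The player builds a modified measure $\mu'$ block by block. Let $\lambda_j$ equal $\mu'$ on the first $j$ blocks and $\nu$ on the rest. Let $G$ be the set of multiples of $1/16$ in $[-2M,2M]$, so $|G|\le65M$. Keep a counter $\phi_g$, initially zero, for each $g\in G$.

> **Algorithm 4.1 (block $j$).**
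> 1. For each $z\in I_j\times\{\pm1\}$, find $\hat g(z)\in G$ within $1/16$ of $\partial_zA(\lambda_{j-1})$.
> 2. Play $f(z)=\phi_{\hat g(z)}$.
> 3. After seeing $\mu$, set $\mu'=(1-f_+)\mu+f_-\nu$ on this block.
> 4. For each $g$, let $\Delta_{j,g}$ be the sum of $\mu'(z)-\nu(z)$ over the $z$ in this block with $\hat g(z)=g$. Add $\sqrt B\,\Delta_{j,g}$ to $\phi_g$.

By Hoeffding's inequality, all estimates in step 1 can be made accurate with probability $1-\zeta$ in the stated time. Assume that they are. Since $0\le\mu'\le\mu+\nu$, each $\lambda_j$ has mass at most 1. Also,
$$\mu'-\nu=(1-f_+)\mu-(1-f_-)\nu.$$
So a counter with value $\phi$ rises by at most $1-\phi_+$ and falls by at most $1-\phi_-$. By induction, all counters stay in $[-1,1]$. Consequently,
$$\Big|\sum_j\Delta_{j,g}\Big|\le\frac1{\sqrt B},\qquad\sum_g|\Delta_{j,g}|\le\|\lambda_j-\lambda_{j-1}\|_1\le\frac1B.\tag{4.2}$$

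*The batch learner fails on $\mu'$.* By (4.2), $\big||\mu'|-|\nu|\big|\le65M/\sqrt B\le\theta/2$. Summing (4.1) over the blocks gives
$$A(\mu')\le\frac{2M\cdot65M}{\sqrt B}+\frac1{16}+\frac{2M^2}B\le\frac18.$$
Under $\mu'$, the expected number of non-blank draws is at least $4m$. By Chebyshev's inequality, there are at least $m$ of them with probability at least $1/2$. The learner's expected error on $\mu'/|\mu'|$ is therefore at least $3/8$. Its guarantee now forces $c$ to have error at least $1/(4K)$ on this distribution.

*So $\mu'$ differs substantially from $\mu$.* Put $W=|\mu|+|\nu|$ and $V=\langle f_+,\mu\rangle+\langle f_-,\nu\rangle$. All errors of $c$ come from the part $f_-\nu$. Thus
$$V\ge\frac{|\mu'|}{4K}\ge\frac{|\nu|}{8K}.$$
We also have $V\ge|\mu|-|\mu'|\ge|\mu|-2|\nu|$. Use the first bound if $|\mu|\le3|\nu|$, and the second otherwise. Either way, $V\ge W/(32K)$.

*This difference yields payoff.* We have
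$$\langle f,\mu-\nu\rangle=\langle f,\mu'-\nu\rangle+\langle f_+^2,\mu\rangle+\langle f_-^2,\nu\rangle.$$
By Cauchy–Schwarz, the last two terms sum to at least $V^2/W\ge2\kappa W$. An update $\phi'=\phi+\sqrt B\Delta$ satisfies
$$\phi\Delta=\frac{\phi'^2-\phi^2}{2\sqrt B}-\frac{\sqrt B}2\Delta^2.$$
Summing over all updates and using (4.2), the first term is at least $-1/(2\sqrt B)\ge-\kappa\theta\ge-\kappa W$. ∎

*Proof of Lemma 8.* Set
$$J=\lceil4\kappa^{-2}\ln(3/\varepsilon)\rceil,\qquad\Lambda=e^{\kappa J},\qquad\theta=1/(2\Lambda^2).$$
Take the least integer $B$ allowed by Lemma 10, so $B=(d/\varepsilon)^{O(1)}$. First suppose $T=B^J$, and view the rounds as the leaves of a $B$-ary tree.

We build scores $H^0_t=0$ and $H^i_t=H^{i-1}_t+\kappa h^i_t$, with $|h^i_t|\le1$. The invariant is that $H^i$ is known on a node of depth $i$ before that node's first round.

Let $I$ be a node of depth $i-1$. Write $H=H^{i-1}$ and $Z=2\Lambda|I|$. Play the block game on the children of $I$, with
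$$\mu(t,y)=\frac{\mathbf 1[y=y_t]\,e^{-yH_t}}Z,\qquad\nu(t,y)=\frac1{2Z\cosh H_t}.$$
The invariant makes $\nu$ known in advance. Since $e^{|H_t|}\le\Lambda$, each round has total mass at most $1/|I|$, and $|\nu|\ge\theta$. So Lemma 10 applies. Define
$$h^i_t=\frac{e^{-H_t}f(t,+1)-e^{H_t}f(t,-1)}{2\cosh H_t}\in[-1,1].$$
This is known before the child containing $t$ begins, which preserves the invariant. For either value of $y_t$, direct substitution gives
$$y_th^i_te^{-y_tH_t}=e^{-y_tH_t}f(t,y_t)-\frac{f(t,+1)+f(t,-1)}{2\cosh H_t}.$$
Therefore
$$\sum_{t\in I}y_th^i_te^{-y_tH_t}=Z\langle f,\mu-\nu\rangle\ge\kappa\sum_{t\in I}e^{-y_tH_t}.$$
Using $e^u\le1+u+\frac34u^2$ for $|u|\le1$, we obtain
$$\sum_{t\in I}e^{-y_tH^i_t}\le(1-\kappa^2/4)\sum_{t\in I}e^{-y_tH^{i-1}_t}.$$
Predicting $\mathrm{sign}(H^J_t)$ thus makes at most $(1-\kappa^2/4)^JT\le\varepsilon T/3$ mistakes.

For any $T\ge3B^J/\varepsilon$, repeat this on consecutive intervals of length $B^J$. At most $\varepsilon T/3$ rounds are left over. At most $T$ games are played, so taking $\zeta=\varepsilon/(3T)$ finishes the proof. ∎

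The use of many scales is necessary, however close $K$ is to 1.

**Lemma 11 (Many Scales Are Necessary).** *For every $K>1$ there are $c_0,\varepsilon_0>0$ such that the following holds for large $d$, for $1/d\le\varepsilon\le\varepsilon_0$, and for $T\le d^{c_0\log(1/\varepsilon)}$. Every reduction to $(K,d,a)$-learners that makes at most $\exp(d^{1/4})$ calls makes more than $\varepsilon T$ expected mistakes on some realizable instance.*

*Proof.* Let $p=(1-1/K)/2$ and $B=k=\lfloor d^{1/3}\rfloor$. Let $J\le\log_2d$ be the largest integer with $p^J\ge4\varepsilon$. The domain is the ordered set of leaves of a $B$-ary tree of depth $J$. For small $c_0$ and $\varepsilon_0$ we have $T\le B^J$. The sequence consists of the first $T$ leaves.

Each internal node *admits* each leaf below it independently with probability $p$. If all ancestors admit a leaf $x$, then $c(x)$ is a fresh fair sign. Otherwise $c(x)=-1$. The class is $\{c\}$.

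Given a sample, let $P_j(v)$ be the set of leaves under $v$ that occur at least $j\ge1$ times with label $+1$. The sample *opens* $v$ if some $P_j(v)$ has at least $k$ elements and $v$ admits at least a $2p$ fraction of them.

Let $\tau$ be the latest leaf that is the first leaf of an opened node. If no node is opened, let $\tau$ be the first leaf of the tree. The leaves after $\tau$ split into fewer than $JB$ maximal subtrees $w$, none of which is opened. Let $E$ consist of $\tau$ and, for each such $w$, all elements of the sets $P_j(w)$ of size less than $k$. For each $w$ these sets are nested, so $|E|\le JBk$.

The batch learner outputs $c$ before $\tau$, the empirical majority on $E$, and $-1$ elsewhere.

*This is a $(K,d,a)$-learner.* Before $\tau$ and on $E$, it makes no more sample errors than $c$. Elsewhere, an additional error is a positive example at a leaf $x\notin E$ with $c(x)=+1$. Such a leaf is admitted by its subtree's root $w$, and every $P_j(w)$ containing it has size at least $k$.

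In each of these sets, the admitted leaves number at most $2p/(1-2p)=K-1$ times the others. Every positive example at a non-admitted leaf is an error of $c$. Summing over $j$ and $w$, the empirical error of the output is at most $K$ times that of $c$.

The output lies in a fixed class of logarithmic size $O(J^2Bk\log B)\le d$. Uniform convergence gives expected error at most $K\,\mathrm{opt}+\sqrt{d/m}$. This implies the guarantee for every $a\ge2$.

*The reduction fails.* Consider a modified run in which, during round $t$, the batch learner treats all nodes starting after $t$ as unopened. The reduction's view in round $t$ is independent of the admission decisions of those nodes, and of the fair sign at $t$. It therefore errs in each round with probability at least $p^J/2\ge2\varepsilon$.

A query gives at most $B^{2J}$ distinct pairs $(v,P_j(v))$ with $v$ internal and $P_j(v)$ nonempty. By the Chernoff bound, the modified and real runs differ with probability at most
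$$\exp(d^{1/4})\,B^{2J}e^{-pk/3}<1/d\le\varepsilon.$$
Averaging over the construction proves the lemma. ∎

Lemmas 8 and 11 prove part 2 of Theorem 1.

## 5 Realizable Learning vs Online Prediction

**Lemma 12 (Consistency Does Not Give Prediction).** *Assume one-way functions exist, and fix $b\ge1$. There are classes $\mathcal C_n$ on $\{0,1\}^n$ with polynomial-size descriptions, polynomial-time evaluation and a polynomial-time consistency algorithm, and a polynomial-time samplable distribution on $\mathcal C_n$, with the following property. For every polynomial $T$ and every polynomial-time learner, the expected number of mistakes on the first $T(n)$ strings is at least $(1/2-n^{-b})T(n)$ for all large $n$.*

We use two known constructions.

**Fact 13 (Generators [HILL99]).** *If one-way functions exist, there is a pseudorandom generator $\mathsf G:\{0,1\}^n\to\{0,1\}^{2n}$.*

**Fact 14 (Extractors [GUV09]).** *For all $h\le n$ and $\beta>0$, there is a polynomial-time extractor for $n$-bit sources of min-entropy $h$, with error $\beta$, seed length $O(\log(n/\beta))$ and output length at least $h/2$.*

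Put $\ell=n^2$ and $\beta=1/(8\ell)$. Let $D=\mathrm{poly}(n)$ bound the number of seeds in Fact 14, for all $h$. Let $q$ be the least power of two with $q\ge n^{b+1}D$, and put $k=q^4$.

Apply Fact 14 with $h=4\log_2q$, and truncate the output to an element of $\mathbb F_q^2$. Let $\Gamma(x)$ be the set of outputs on $x$ over all seeds. Then $|\Gamma(x)|\le D$, and
$$\text{the sets }\Gamma(x)\text{ of any }k\text{ distinct points cover all but at most }\beta q^2\text{ elements of }\mathbb F_q^2.\tag{5.1}$$

**Keys.** View $\{0,1\}^n$ as the lexicographically ordered leaves of a binary tree. Let $\mathrm{first}(v)$ be the first leaf under a node $v$. As in [GGM86], seeds propagate downward by $s_{v0}s_{v1}=\mathsf G(s_v)$.

The *key* of $v$ lists the seeds $s_{u0}$ for which $u1$ is a prefix of $v$. It determines the seeds of all nodes lying entirely before $\mathrm{first}(v)$. Write it as $\ell$ bits, with one slot per depth and zeros in unused slots. For $\rho\in\mathbb F_q$, define
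$$f_v(Z)=\rho+\sum_{i=1}^{\ell}\mathrm{key}(v)_i\,Z^i.$$
An internal node $v$ *blocks* a leaf $x$ below it if $\Gamma(x)$ meets the graph of $f_v$.

**The Class.** A description consists of an element $\rho$, a leaf $\tau$, an arbitrary key for $\tau$, and a set $E$ of leaves at or after $\tau$. It determines $f_v$ whenever $\mathrm{first}(v)\le\tau$.

A leaf $x<\tau$ is positive if the first bit of $s_x$ is 1 and no ancestor blocks $x$. A leaf $x\ge\tau$ is positive if $x\in E$. All other leaves are negative. The description is *valid* if:

1. no node with $\mathrm{first}(v)\le\tau$ blocks a point of $E$;
2. every node with $\mathrm{first}(v)>\tau$ contains fewer than $k$ points of $E$.

Let $\mathcal C_n$ consist of the concepts with valid descriptions. Condition 2 gives $|E|\le nk+1$. Descriptions therefore have polynomial size, and can be checked and evaluated in polynomial time.

*Proof of Lemma 12.* We first give the consistency algorithm. Let $P$ be the set of positive sample points.

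> **Algorithm 5.1.**
> 1. If $|P|<k$, put $\tau'=0^n$. List every $\rho\in\mathbb F_q$ with the empty key, and go to step 4.
> 2. Among nodes containing at least $k$ points of $P$, choose $v$ with the largest $\tau'=\mathrm{first}(v)$.
> 3. Let $U$ be the complement in $\mathbb F_q^2$ of the union of $\Gamma(x)$ over the points of $P$ under $v$. List all polynomials of degree at most $\ell$ whose graphs lie in $U$. Read each as a pair $(\rho,\mathrm{key})$, discarding malformed ones.
> 4. For each listed pair, test $(\rho,\tau',\mathrm{key},\{x\in P:x\ge\tau'\})$. Return it if it is valid and consistent with the sample. If none passes, report that no concept is consistent.

Step 3 is Sudan's list decoder [Sud97]. By (5.1), $|U|\le q^2/(8\ell)$. Linear algebra therefore finds a nonzero polynomial $R(Z,Y)$ vanishing on $U$, with $\deg_ZR<q/2$ and $\deg_YR\le q/(2\ell)$. If the graph of $f$ lies in $U$, then $R(Z,f(Z))$ has $q$ roots and degree less than $q$. Hence $Y-f(Z)$ divides $R$. Factoring $R$ finds all such $f$ in time $\mathrm{poly}(q)$.

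The algorithm only returns correct concepts. Conversely, suppose the sample agrees with a valid description whose cutoff is $\tau$. Condition 2 gives $\tau'\le\tau$. By condition 1 and the labeling rule, no node starting at or before $\tau$ blocks a positive point.

In step 3, the true $f_v$ is therefore listed. Also $\mathrm{key}(v)=\mathrm{key}(\tau')$, because $\tau'=v0\cdots0$. In step 1, the true $\rho$ is listed. In either case, the corresponding candidate agrees with the target before $\tau'$, and with the sample from $\tau'$ onward. It satisfies condition 1 by the observation about blocking, and condition 2 by the choice of $\tau'$. So it passes the test.

We now prove hardness. Choose the root seed and $\rho$ uniformly, and take $\tau=1^n$ and $E=\emptyset$. Let $x$ be uniform among the first $T$ leaves. From $x$, $\rho$ and $\mathrm{key}(x)$, one can compute all earlier labels and decide whether $x$ is blocked. In particular, one can simulate the learner's prediction at $x$ in polynomial time.

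Replace the $n$ applications of $\mathsf G$ along the path to $x$ by uniform strings, one at a time from the root. By Fact 13, this changes the probability of a mistake at $x$ negligibly. After the replacement, $s_x$ is uniform and independent of $(x,\rho,\mathrm{key}(x))$. If $x$ is unblocked, the learner then errs with probability exactly $1/2$.

For a fixed key, each value $f_v(z)$ is uniform because $\rho$ is. So $x$ is blocked with probability at most $nD/q\le n^{-b}$. The mistake rate is at least $(1-n^{-b})/2-\mathrm{negl}(n)$. ∎

**Remark.** An inverse-polynomial advantage cannot be excluded. On $r=\lceil\log_2|\mathcal C|\rceil+1$ consecutive rounds, let $\Phi$ be the multilinear extension of the indicator that a labeling is realizable. Then $\Phi(y)=1$ and $\Phi(0)\le1/2$. Predict with mean $\Phi(y_{<t},1,0,\dots)-\Phi(y_{<t},-1,0,\dots)$, which takes two consistency calls per round. By telescoping, the expected number of mistakes is at most $(r-1)/2$.

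It remains to show that the assumption is necessary.

**Fact 15 (Sampling Preimages [IL89]).** *Suppose one-way functions do not exist. Let $F_n$ be polynomial-time computable on strings of length $\mathrm{poly}(n)$, and let $p$ be a polynomial. There is a polynomial-time randomized algorithm $\mathcal I$ such that, for infinitely many $n$ and uniform $r$, the pairs $(r,F_n(r))$ and $(\mathcal I(1^n,F_n(r)),F_n(r))$ are within statistical distance $1/p(n)$.*

**Lemma 16 (One-Way Functions Are Necessary).** *Suppose one-way functions do not exist. For every polynomial-time sampler of sequences of length $T(n)$ realizable by $\mathcal C_n$, some polynomial-time learner makes at most $\frac12\log_2|\mathcal C_n|+1$ expected mistakes, for infinitely many $n$.*

*Proof.* Let $F_n$ map a round $t$ and the sampler's coins to $(t,x_1,\dots,x_T,y_{<t})$. Pad the range of $t$ to a power of two, and apply Fact 15 with $p=2T$. In round $t$, sample a preimage of the current view and predict the label that it assigns to $x_t$.

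Suppose first that the sampling is exact. If $y_t=+1$ has conditional probability $u$, the mistake probability is $2u(1-u)$. This is at most half the binary entropy of $u$. By the chain rule, the expected number of mistakes is at most
$$\tfrac12H(y_1,\dots,y_T\mid x_1,\dots,x_T)\le\tfrac12\log_2|\mathcal C_n|.$$
The sampling error adds at most $2T/p=1$. ∎

Lemmas 12 and 16 prove part 3 of Theorem 1.

## References

- [AHR25] I. Attias, S. Hanneke, A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135.
- [BKM97] S. Ben-David, E. Kushilevitz, Y. Mansour. Online learning versus offline learning. *Machine Learning*, 1997.
- [Blu94] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 1994.
- [Cov65] T. Cover. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.
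- [CS13] N. Cesa-Bianchi, O. Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429.
- [Fel10] V. Feldman. Distribution-specific agnostic boosting. ICS 2010.
- [FS97] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- [FV98] D. Foster, R. Vohra. Asymptotic calibration. *Biometrika*, 1998.
- [GGM86] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *J. ACM*, 1986.
- [GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- [IL89] R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS 1989.
- [KK05] S. Kakade, A. Kalai. From batch to transductive online learning. NIPS 2005.
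- [KK09] A. Kalai, V. Kanade. Potential-based agnostic boosting. NIPS 2009.
- [KL18] P. Kothari, R. Livni. Agnostic learning by refuting. ITCS 2018.
- [MS90] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.
- [Sud97] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity*, 1997.
- [Wu26] C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757.
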